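# Hearing the Parity of the Eigenvalues of Gaussian Disco Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each eigenvalue of the block matrix with rows $\{A,B\}$ and $\{B,A\}$ has a parity: it comes from $A+B$ or from $A-B$. We ask what the list of eigenvalues reveals about these parities when $A$ and $B$ are independent copies of a Gaussian ensemble. More generally, we ask this for the union of two independent Gaussian $\beta$-ensembles.

For real blocks the parities form an explicit determinantal process given the spectrum, and the parities of alternate eigenvalues are independent fair coins. For real and complex blocks, every smooth parity-weighted linear statistic is asymptotically independent of the entire spectrum. In particular, the spectrum cannot detect a shift of $B$ by any fixed number of level spacings. For every $\beta>2$, including quaternion blocks, this fails, and we give a statistic that detects the shift with non-vanishing advantage.

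**Contents.** 1. Introduction. 2. Reduction to Conditional Cumulants. 3. The Real Disco. 4. The Complex Disco. 5. The Disco with $\beta>2$. 6. Future Work. 7. Appendix.

## 1. Introduction

### 1.1. History

Blackwell et al. [B1] introduced the *disco* of two symmetric matrices,
$$\mathcal D(A,B)=\begin{bmatrix}A&B\\B&A\end{bmatrix},$$
and studied its limiting eigenvalue density. For palindromic Toeplitz $A$ and Wigner $B$, this density was identified by free probability in [B2]. Both papers conjugate $\mathcal D(A,B)$ to $(A+B)\oplus(A-B)$ and add the contributions of the two blocks.

The eigenvectors of the first block have the form $(u,u)$, and those of the second have the form $(u,-u)$. Thus each eigenvalue carries a *parity* $\pm1$, which the moment calculation discards. We ask whether the spectrum remembers it. For example, the eigenvalues determine $\operatorname{Tr}A$. Do they say anything about the size of $\operatorname{Tr}B$?

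The law of a superposition of two spectra is a classical subject; see Gunson [Gu] and Forrester–Rains [FR]. Recent work estimates the number of blocks from spacing ratios [VTS]. Closest to our question, Edelman and La Croix [EL] split the singular values of the GUE into two independent sets by sampling from the conditional law of the partition. We are not aware of earlier results on the asymptotic behavior of such a conditional law.

For complex blocks, the conditional law is that of the inhomogeneous Haldane–Shastry state of Cirac and Sierra [CS]. Stéphan and Pollmann [SP] found numerically that this state keeps its Luttinger liquid fluctuations when the sites are independently perturbed. In our problem the sites are the eigenvalues themselves, and we prove a central limit theorem conditionally on them.

There are related reconstruction problems for the planar free field [GS] and for imaginary chaos [AJ], and a predicted transition for measured Luttinger liquids [GWA]. These suggest the following heuristic, which the proofs do not use. Count the eigenvalues above $x$ with their parities as signs. The spectrum reveals this count modulo $2$. The correlations of the resulting $\pm1$-valued function should decay like $|x-x'|^{-2/\beta}$, and this singularity is integrable exactly when $\beta>2$. Complex blocks are therefore the borderline case.

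### 1.2. Notation

Let $A,B$ be independent copies of the $N\times N$ GOE, GUE or GSE, corresponding to $\beta=1,2,4$. Kramers pairs are counted once. Then $A+B$ and $A-B$ are independent. We normalize so that each has eigenvalue density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\,e^{-\beta N\sum_i\lambda_i^2/4}.\tag{1.1}$$
For general $\beta>0$, the *disco spectrum* is the union of two independent samples from (1.1), with parities $+1$ and $-1$.

Write the spectrum as $X=(x_1<\dots<x_{2N})$ and let $\sigma_i$ be the parity of $x_i$. Put $\mathcal S=\{i:\sigma_i=1\}$ and $\langle\,\cdot\,\rangle=\mathbb E[\,\cdot\mid X]$. With $\Delta$ the Vandermonde product, (1.1) gives
$$\mathbb P(\sigma\mid X)\ \propto\ |\Delta(x_{\mathcal S})\Delta(x_{\mathcal S^c})|^\beta\ \propto\ \prod_{i<j}|x_i-x_j|^{\beta\sigma_i\sigma_j/2},\qquad \sum_i\sigma_i=0.\tag{1.2}$$
Define
$$Y(f)=\sum_i\sigma_if(x_i),\qquad R(z)=\prod_i(z-x_i)^{\sigma_i}.$$
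For $f(x)=x$ we write $Y(x)$. It equals $2\operatorname{Tr}B$ and is exactly $\mathcal N(0,4/\beta)$. If $f(2\cos\theta)=\sum_{k\ge0}f_k\cos k\theta$, set $v_\beta(f)=\beta^{-1}\sum_k kf_k^2$.

Finally, let $d_N(t)$ be the total variation distance between the laws of the spectra of $\mathcal D(A,B)$ and $\mathcal D(A,B+tI/N)$. For general $\beta$, the second spectrum is obtained by moving each $x_i$ to $x_i+\sigma_it/N$.

### 1.3. Main Results

Let $I_1$ and $I_2$ be the sets of odd and even indices, and let $p_k(z)=\prod_{i\in I_k}(z-x_i)$. For $i\in I_1$ and $j\in I_2$ put
$$r_i=\Big|\frac{p_2(x_i)}{p_1'(x_i)}\Big|,\qquad r_j=\Big|\frac{p_1(x_j)}{p_2'(x_j)}\Big|,\qquad U_{ji}=\frac{\sqrt{r_ir_j}}{x_j-x_i}.$$

**Theorem 1.1.** *Let $\beta=1$ and $N\ge1$. The matrix $U$ is orthogonal. Given $X$, the set $\mathcal S$ is determinantal on $I_1\cup I_2$ with kernel $\frac12\begin{bmatrix}I&U^T\\U&I\end{bmatrix}$. In particular, $\sigma_1,\sigma_3,\dots,\sigma_{2N-1}$ are independent fair signs, jointly independent of $X$. The same holds for $\sigma_2,\sigma_4,\dots,\sigma_{2N}$.*

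**Theorem 1.2.** *Let $\beta\in\{1,2\}$ and let $f\in C^1(\mathbb R)$ be real. As $N\to\infty$, the conditional law of $Y(f)$ given $X$ converges weakly, in probability, to $\mathcal N(0,v_\beta(f))$. Moreover, $d_N(t)\to0$ for every fixed $t$.*

The limit is the same as the unconditional one. Hence no function of the spectrum, however complicated, is asymptotically informative about $Y(f)$.

**Theorem 1.3.** *Let $\beta>2$. Then $\liminf_{N\to\infty}d_N(t)>0$ for every fixed $t\ne0$. Consequently, the conditional central limit theorem of Theorem 1.2 fails for $f(x)=x$.*

We sketch the proofs. For $\beta=1,2$ we bound $\langle|R(z)|\rangle$, for every configuration $X$, in terms of a positive measure whose mass is fixed by $\langle Y(x)^2\rangle$. The averages of both quantities are known. As $z$ approaches the spectrum, these averages force equality in the Cauchy–Schwarz inequality, so the measure is deterministic in the limit. For $\beta=2$ this requires a sharp constant, which turns out to be Wallis's product.

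For $\beta>2$ we integrate a regularized sign of the characteristic polynomial and estimate two of its moments by loop equations.

## 2. Reduction to Conditional Cumulants

We use three standard facts.

* **(P1)** $\max_i|x_i|\to2$ in probability [AGZ].
* **(P2)** $\mathbb E e^{Y(f)}\le e^{2\|f\|_{\rm Lip}^2/\beta}$ for real Lipschitz $f$. This is Herbst's bound [AGZ], applied to each block. On the set of ordered eigenvalues, minus the logarithm of (1.1) has Hessian at least $\beta N/2$.
* **(P3)** $Y(f)\Rightarrow\mathcal N(0,v_\beta(f))$ for $f\in C^1$. For polynomials this is Johansson's theorem [Jo]. The extension follows from (P1), (P2) and approximation in $C^1[-3,3]$.

**Lemma 2.1.** *For $z=x+iy$ with $y>0$, (P3) implies $\liminf_N\mathbb E|R(z)|\ge m_\beta(z)$, where $(2y)^{1/\beta}m_\beta(x+iy)\to1$ as $y\downarrow0$ for each $x\in(-2,2)$.*

*Proof.* Write $z=\zeta+1/\zeta$ with $|\zeta|<1$. We have $|R(z)|=e^{Y(f)}$ for $f=\log|z-\cdot|$, and $f_k=-2\operatorname{Re}\zeta^k/k$ for $k\ge1$. Fatou's lemma gives the lower bound with
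$$m_\beta(z)=e^{v_\beta(f)/2}=\big((1-|\zeta|^2)\,|1-\zeta^2|\big)^{-1/\beta}.$$
Now $y=|\operatorname{Im}\zeta|(1-|\zeta|^2)/|\zeta|^2$, and $|1-\zeta^2|=2|\operatorname{Im}\zeta|$ on the unit circle. ∎

**Lemma 2.2.** (a) *Suppose that, for every real polynomial $f$, each conditional cumulant of $Y(f)$ converges in probability to a constant. Then the conditional central limit theorem holds for all real $f\in C^1$.*

(b) *If it holds for $f(x)=x$, then $d_N(t)\to0$.*

*Proof.* (a) By (P1) we may change a polynomial $f$ outside $[-3,3]$ to make it $C^1$ and Lipschitz. The conditional moments converge in probability to constants, and they are uniformly integrable by (P2). By (P3) these constants are the Gaussian moments. The method of moments applies, and (P2) extends the conclusion to $C^1$.

(b) The likelihood ratio of the shifted to the unshifted law of $(X,\sigma)$ is $e^{\beta tY(x)/2-\beta t^2/2}$, which is bounded in $L^2$. Its conditional expectation is the likelihood ratio for $X$. By hypothesis and uniform integrability, this tends to $1$ in $L^1$. ∎

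## 3. The Real Disco

### 3.1. The Conditional Law

*Proof of Theorem 1.1.* Let $P=p_1p_2$ and $w_i=1/|P'(x_i)|$. These are the spectral weights of a persymmetric Jacobi matrix [dBG]. Comparing factors gives
$$|\Delta(x_{\mathcal S})\Delta(x_{\mathcal S^c})|=|\Delta(X)|\,\Delta(x_{\mathcal S})^2\prod_{i\in\mathcal S}w_i .$$
So $\mathbb P(\mathcal S\mid X)$ is proportional to the squared minor, on the rows $\mathcal S$, of any basis matrix of the space
$$\mathcal V=\{(\sqrt{w_i}\,q(x_i))_{i\le2N}:\deg q<N\}.$$

For such $q$, the residue theorem gives $\sum_iq(x_i)^2/P'(x_i)=0$. The sign of $P'(x_i)$ is $(-1)^i$. Hence each vector of $\mathcal V$ has the same norm on $I_1$ as on $I_2$, and $\mathcal V$ is the graph of an orthogonal map $\mathbb R^{I_1}\to\mathbb R^{I_2}$.

By Lagrange interpolation this map is $U$, up to signs of rows and columns, which do not affect squared minors. We may therefore use the orthonormal columns of $V=2^{-1/2}\begin{bmatrix}I\\U\end{bmatrix}$. By the Cauchy–Binet formula, $\mathcal S$ is determinantal with kernel $VV^T$. The restriction of this kernel to $I_1$, or to $I_2$, is $\frac12I$ for every $X$. ∎

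### 3.2. Convergence of the Cumulants

Let $\xi$ be the indicator of $\bigcup_k[x_{2k-1},x_{2k}]$, and put
$$\ell=\frac12\int\xi,\qquad\phi(z)=\frac12\int\frac{\xi(t)\,dt}{z-t},\qquad\text{so that}\quad e^{2\phi}=p_1/p_2.$$
Let $X_1=\operatorname{diag}(x_i)_{i\in I_1}$ and $X_2=U^T\operatorname{diag}(x_j)_{j\in I_2}U$. The Cauchy–Binet formula also gives
$$\Big\langle\prod_{i\in\mathcal S}g(x_i)\Big\rangle=\det\tfrac12\big(g(X_1)+g(X_2)\big).\tag{3.1}$$
The matrix $((x_j-x_i)U_{ji})$ has rank one, and $\operatorname{Tr}(X_2-X_1)=2\ell$. Therefore $X_2=X_1+vv^T$ with $\|v\|^2=2\ell$.

**Lemma 3.1.** *We have $\langle Y(x)^2\rangle=4\ell^2$. For $z=x+iy$ with $y>0$,*
$$2y\,\langle|R(z)|\rangle=2y|\cosh\phi(z)|^2+\ell\sin(-2\operatorname{Im}\phi(z)),\qquad|\cosh\phi(z)|^2\le1+2\ell/y.\tag{3.2}$$

*Proof.* Put $\bar X=(X_1+X_2)/2$. Then $\frac12(X_1^2+X_2^2)=\bar X^2+\frac\ell2vv^T$. By (3.1), the conditional variance of $\sum_{\mathcal S}x_i$ is $\operatorname{Tr}\frac\ell2vv^T=\ell^2$. Since $\langle Y(x)\rangle=0$, the first claim follows.

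The rank-one determinant formula gives
$$\det(z-\bar X)=\tfrac12(p_1+p_2),\qquad v^T(z-\bar X)^{-1}v=2\tanh\phi.$$
Take $g(t)=|z-t|^2$ in (3.1) and divide by $|P(z)|$. This yields
$$\langle|R(z)|\rangle=|\cosh\phi|^2\big(1-\ell\,y^{-1}\operatorname{Im}\tanh\phi\big),$$
which is the stated identity. Finally, $e^{2\phi}=1+\sum_{I_2}r_j/(z-x_j)$ and $e^{-2\phi}=1-\sum_{I_1}r_i/(z-x_i)$. In each sum the $r$'s add to $2\ell$, and the inequality follows. ∎

*Proof of Theorem 1.2 for $\beta=1$.* We have $\mathbb E\ell^2=1$. By (P1), the random measures $\xi\,dt$ are tight. Any subsequential limit in law has a density $0\le\xi\le1$ supported in $[-2,2]$, and satisfies $\mathbb E\ell^2\le1$.

For fixed $z$, the right side of the identity in (3.2) is continuous in the measure and uniformly integrable. Hence the limit satisfies
$$2y\,m_1(z)\le\mathbb E\big[2y|\cosh\phi(z)|^2+\ell\sin(-2\operatorname{Im}\phi(z))\big].$$
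Integrate over $x\in[-2,2]$ and let $y\downarrow0$. For almost every $x$, the function $\phi$ has a finite boundary value and $-2\operatorname{Im}\phi\to\pi\xi(x)$. The integrand is bounded by $2y+5\ell$. Lemma 2.1 and dominated convergence give
$$4\le\mathbb E\int_{-2}^2\ell\sin(\pi\xi(x))\,dx\le4\,\mathbb E\ell\le4.$$
Thus $\ell=1$ and $\xi=\frac12$ on $[-2,2]$, almost surely. It follows that the moments of $\xi\,dt$ converge in probability to constants.

For a polynomial $f$, (3.1) gives
$$\log\langle e^{tY(f)}\rangle=\operatorname{Tr}\log\tfrac12\big(e^{2tf(X_1)}+e^{2tf(X_2)}\big)-t\operatorname{Tr}\big(f(X_1)+f(X_2)\big).$$
Each Taylor coefficient in $t$ is the trace of a fixed noncommutative polynomial in $X_1$ and $vv^T$ that vanishes when $v=0$. It is therefore a fixed polynomial in the numbers $v^TX_1^kv$. These are the Laurent coefficients of $1-e^{-2\phi}$, so they are polynomials in the moments of $\xi\,dt$. Lemma 2.2 completes the proof. ∎

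## 4. The Complex Disco

### 4.1. A Pfaffian Formula

Let $\beta=2$. Put $W_{ij}=1/(x_i-x_j)$ for $i\ne j$, and $W_{ii}=0$. The following is a standard form of the boson–fermion correspondence.

**Lemma 4.1.** *The matrix $W$ is invertible, and for nonzero complex numbers $t_i$,*
$$\Big\langle\prod_it_i^{\sigma_i}\Big\rangle=\frac{\operatorname{Pf}\big(\frac12(t_i/t_j+t_j/t_i)W_{ij}\big)}{\operatorname{Pf}W}.\tag{4.1}$$

*Proof.* The coefficient of $\prod t_i^{\sigma_i}$ in $\operatorname{Pf}((t_i/t_j+t_j/t_i)W_{ij})$ is $\operatorname{Pf}(1_{\sigma_i\ne\sigma_j}W_{ij})$. Both this and $\prod_{i<j}(x_j-x_i)^{\sigma_i\sigma_j}$ are antisymmetric in the pairs $(x_i,\sigma_i)$. When the $N$ positive signs come first, Cauchy's determinant shows that they agree up to a sign depending only on $N$. Compare with (1.2). ∎

Let $q_z=((z-x_i)^{-1})_i$. For $t_i=(z-x_i)/(w-x_i)$, the matrix in the numerator of (4.1) is $W+\frac{w-z}2(q_zq_w^T-q_wq_z^T)$. Hence
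$$\langle R(z)/R(w)\rangle=1+\tfrac{w-z}2\,q_w^TW^{-1}q_z.\tag{4.2}$$
Define
$$a=-W^{-1}\mathbf 1,\qquad F(z)=1+\sum_i\frac{a_i}{z-x_i},\qquad\mu=\sum_ia_i^2\delta_{x_i}.$$
Letting $w\to\infty$ in (4.2) gives $F=2\langle R\rangle-1$. The equation $Wa=-\mathbf 1$ says that the Laurent expansion of $F$ at each $x_i$ has no constant term. So $F^2$ has no residues, and
$$F(z)^2=1+\int\frac{d\mu(t)}{(z-t)^2},\qquad\mu(\mathbb R)=2\langle Y(x)^2\rangle.\tag{4.3}$$
The second identity follows from $\langle R(z)\rangle=1+\frac12\langle Y(x)^2\rangle z^{-2}+O(z^{-3})$.

### 4.2. A Sharp Upper Bound

For $z=x+iy$ with $y>0$, put
$$h(z)=1+\int\frac{d\mu(t)}{|z-t|^2},\qquad\epsilon(z)=h(z)^{-1/2}\sup_{|w-z|\le y/2}|F(w)|.$$

**Lemma 4.2.** *There is a continuous function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=2/\pi$ such that, for all $N$, $X$ and $z$,*
$$2\langle|R(z)|\rangle\le1+\sqrt{\omega(\epsilon(z))\,h(z)}.$$

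The matrix $M$ below is a Calogero–Moser–Sutherland Lax matrix with zero momenta, and (4.6) is its rank-one commutation relation [KKS]. The spacing argument in Step 2 is the one used for the Benjamin–Ono Lax operator in [GK].

*Proof.* **Step 1: an exact formula.** Write $z-x_j=t_je^{i\theta_j}$ with $t_j>0$ and $0<\theta_j<\pi$. Add an index $0$ with $t_0=1$ and $\theta_0=0$. Let
$$\hat\Sigma=(\csc(\theta_j-\theta_k)),\qquad\hat C=(\cot(\theta_j-\theta_k)),\qquad0\le j,k\le2N,$$
both with zero diagonal. Let $\Sigma$ and $C$ be the submatrices with $j,k\ge1$.

For $j,k\ge1$ we have $t_jt_k\sin(\theta_j-\theta_k)=y(x_j-x_k)$. Therefore
$$\hat\Sigma=y^{-1}T_z\begin{bmatrix}0&-\mathbf 1^T\\\mathbf 1&W\end{bmatrix}T_z,\qquad T_z=\operatorname{diag}(t_j).\tag{4.4}$$
Antisymmetry of $W$ gives $\sum a_i=0$. So the kernel of $\hat\Sigma$ is spanned by $b=T_z^{-1}(1,a)$, and $\|b\|^2=h(z)$.

Let $\pm is_1,\dots,\pm is_N$ be the nonzero eigenvalues of $\hat\Sigma$, with $0<s_1\le\dots\le s_N$. Since $\operatorname{adj}\hat\Sigma=(\det\Sigma)\,bb^T$, taking traces gives $\prod s_j^2=h(z)\det\Sigma$.

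Put $c=(\cot\theta_j)_{j\ge1}$ and $C'=C-c\mathbf 1^T+\mathbf 1c^T$. By the law of cosines,
$$\frac{t_jt_k}{y}\cdot\frac12\Big(\frac{t_j}{t_k}+\frac{t_k}{t_j}\Big)W_{jk}=\tfrac12(C+C')_{jk}.$$
A Pfaffian is affine along a rank-two direction, so (4.1) yields
$$2\langle|R(z)|\rangle=\frac{\operatorname{Pf}C}{\operatorname{Pf}\Sigma}+\frac{\operatorname{Pf}C'}{\operatorname{Pf}\Sigma}.$$
By (4.1) again, the first ratio is $\langle e^{i\sum\sigma_j\theta_j}\rangle$. Its modulus is at most $1$.

The matrix $C'$ represents the form $\hat C$ on the vectors $e_j-e_0$. As $\det\hat C=0$, this gives $\det(\hat C+i\mathbf 1\mathbf 1^T)=i\det C'$. With $D=\operatorname{diag}(e^{i\theta_j})$ we also have $\hat C+i\mathbf 1\mathbf 1^T=D(\hat\Sigma+i)D^{-1}$. Hence $\det C'=\prod(s_j^2-1)$, and
$$2\langle|R(z)|\rangle\le1+\Big(h(z)\prod_j(1-s_j^{-2})\Big)^{1/2}.\tag{4.5}$$

**Step 2: spacing of the eigenvalues.** Let $M=M_z=i\hat\Sigma$, which is Hermitian, and let $v=D\mathbf 1$. Comparing entries gives
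$$D^2MD^{-2}=M+2-2vv^*.\tag{4.6}$$
So the rank-one perturbation $M-2vv^*$ has the spectrum of $M-2$. By interlacing, consecutive eigenvalues of $M$ differ by at least $2$. Thus $s_j\ge2j$, and the product in (4.5) lies in $[0,1]$.

Taking determinants in (4.6), we find
$$|1-2v^*(M-i)^{-1}v|=\Big|\frac{\det(M-2-i)}{\det(M-i)}\Big|=\sqrt5\prod_j\frac{|s_j^2-3-4i|}{s_j^2+1}\le\sqrt5.$$
Now $\operatorname{Im}v^*(M-i)^{-1}v=\|(M-i)^{-1}v\|^2$ and $\bar M=-M$. It follows that $\|(M-i)^{-1}\bar v\|\le2$.

**Step 3: approximate eigenvectors.** Put $r(w)=(1,q_w)$, so that $\bar v=T_zr(z)$. Let $|w-z|\le y/2$. Step 2, applied at $w$, gives $T_wr(w)=(M_w-i)\varphi$ with $\|\varphi\|\le2$. The diagonal matrix $\rho=T_wT_z^{-1}$ has entries in $[\frac12,\frac32]$, and (4.4) gives
$$T_zr(w)=\frac{y}{\operatorname{Im}w}M\rho\varphi-i\rho^{-1}\varphi.$$
Thus $\|(M-i)^{-1}T_zr(w)\|\le10$. Also $(T_zr(w))^Tb=F(w)$.

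Since $e^{-2i\theta_j}=1-2iy/(z-x_j)$ for $j\ge1$, we have
$$D^{-2k}\bar v=\sum_{l=0}^k\binom kl\frac{(2iy)^l}{l!}\,T_zr^{(l)}(z).$$
Put $b_k=D^{-2k}b$ and $\epsilon=\epsilon(z)$. Cauchy's estimates now give constants $K_k$, depending only on $k$, such that
$$\|(M-i)^{-1}D^{-2k}\bar v\|\le K_k,\qquad|v^*b_k|\le K_k\epsilon\|b\|.$$
Starting from $Mb=0$, induction with (4.6) gives
$$(M-2k)b_k=-2\sum_{l<k}(v^*b_l)\,D^{-2(k-1-l)}\bar v.$$
Hence $\|(M-i)^{-1}(M-2k)b_k\|=O_k(\epsilon)\|b_k\|$. For small $\epsilon$, the matrix $M$ therefore has an eigenvalue within $O_k(\epsilon)$ of $2k$.

Consequently, for every $n$ there is a constant $K_n'$ such that
$$\prod_j(1-s_j^{-2})\le\prod_{k=1}^n\Big(1-\frac1{4k^2}\Big)+K'_n\epsilon.$$
For $\epsilon$ not small, this holds after enlarging $K'_n$. Let $\omega(\epsilon)$ be the infimum over $n$ of the right side, capped at $1$. This function is concave and continuous, and Wallis's product gives $\omega(0)=2/\pi$. ∎

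### 4.3. Convergence of the Cumulants

We shall apply the next result to Möbius images of the spectrum, so we state its hypotheses separately.

**Proposition 4.3.** *Let $(X,\sigma)$ be any sequence of random configurations satisfying (1.2), (P1) and (P3) with $\beta=2$, and suppose $\limsup\mathbb EY(x)^2\le2$. Then $\mu$ converges in probability to Lebesgue measure on $[-2,2]$. In particular, $\langle R(z)\rangle$ converges in probability to a constant for every real $z$ with $|z|>2$.*

*Proof.* By (4.3) and (P1), the measures are tight. A subsequential limit in law, again called $\mu$, is supported in $[-2,2]$ and has $\mathbb E\mu(\mathbb R)\le4$. By (4.3), both $h(z)$ and $\epsilon(z)$ are continuous functions of the measure. Also $\sqrt{h(z)}$ is bounded in $L^2$. Lemmas 2.1 and 4.2 therefore give, for the limit,
$$2\sqrt y\,m_2(z)\le\sqrt y+\mathbb E\sqrt{\omega(\epsilon(z))\,y\,h(z)}.\tag{4.7}$$

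Let $\mu'$ be the density of the absolutely continuous part of $\mu$. For almost every $x$, the total variation of $\mu-\mu'(x)\,dt$ on $[x-r,x+r]$ is $o(r)$. Since $\int_{\mathbb R}(w-t)^{-2}dt=0$, at such a point we have, as $y\downarrow0$,
$$y\,h(z)\to\pi\mu'(x),\qquad y\sup_{|w-z|\le y/2}\Big|1+\int\frac{d\mu(t)}{(w-t)^2}\Big|\to0.$$
If $\mu'(x)>0$, then $\epsilon(z)\to0$. Whether or not $\mu'(x)>0$, the square root under the expectation in (4.7) tends to $\sqrt{2\mu'(x)}$.

This square root is bounded in $L^2(dx\otimes\mathbb P)$ on $[-2,2]$, because $\int_{-2}^2yh\,dx\le4y+\pi\mu(\mathbb R)$. Integrating (4.7) over $x$ and letting $y\downarrow0$ gives $\mathbb E\int_{-2}^2\sqrt{\mu'}\ge4$. Therefore
$$\mathbb E\Big[\mu_{\rm sing}(\mathbb R)+\int_{-2}^2(\sqrt{\mu'}-1)^2dx\Big]\le4-8+4=0.$$
This identifies the limit. The last assertion follows from (4.3), since $F$ is positive on the two real half-lines outside the spectrum. ∎

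*Proof of Theorem 1.2 for $\beta=2$.* Fix a real $w$ with $|w|>2$, and let $\tau(x)=(wx-4)/(w-x)$. This map preserves $[-2,2]$ and sends $w$ to $\infty$. Condition on the event $\max|x_i|\le(2+|w|)/2$. It depends only on $X$, and its probability tends to $1$.

We check that the points $\tau(x_i)$, with the same parities, satisfy the hypotheses of Proposition 4.3. Property (P1) is clear. The weights in (1.2) change by a factor independent of $\sigma$, because $\sum\sigma_i=0$. In the coordinate $\zeta$ of Lemma 2.1, $\tau$ is an automorphism of the disc. Since $v_\beta(f)$ is a multiple of the Dirichlet integral of the harmonic extension of $f(2\cos\theta)$, we have $v_\beta(f\circ\tau)=v_\beta(f)$. This gives (P3), and (P2) then gives the second moment bound.

For the new configuration, the value of $R$ at $\tau(z)$ is $R(z)/R(w)$. Thus $\langle R(z)/R(w)\rangle$ converges in probability to a constant for all real $z,w$ outside $[-2,2]$.

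On the event $\max|x_i|\le3$, this function is analytic for $|z|,|w|>3$. By (P2), its expected modulus on that event is bounded for $|z|,|w|\ge4$. Cauchy's formula gives tightness, and the identity theorem shows that the limit is deterministic throughout $|z|,|w|>4$. By (4.2), each number
$$G_{kl}=\sum_{i,j}x_i^k\,(W^{-1})_{ij}\,x_j^l$$
converges in probability to a constant.

Finally, for a polynomial $f$, (4.1) gives
$$2\log\langle e^{tY(f)}\rangle=\operatorname{Tr}\log(I+W^{-1}\Xi_t),\qquad(\Xi_t)_{ij}=\frac{\cosh\big(t(f(x_i)-f(x_j))\big)-1}{x_i-x_j}.$$
The Taylor coefficients of $\Xi_t$ are fixed polynomials in $(x_i,x_j)$ that vanish on the diagonal. So each conditional cumulant is a fixed polynomial in the $G_{kl}$, and Lemma 2.2 applies. ∎

## 5. The Disco with $\beta>2$

### 5.1. A Regularized Sign

Fix $\beta>2$ and set
$$\kappa=\frac2\beta<1,\qquad\delta=\frac{1-\kappa}{1+\kappa},\qquad\eta_*=N^{-1+\delta}.$$
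We first consider one sample from (1.1). Put
$$p(z)=\prod_i(z-\lambda_i),\quad S=\frac{p'}p,\quad s(z)=\sqrt{z^2-4},\quad g=\frac{z-s}2,\quad L=S-Ng,$$
where $s(z)\sim z$ at infinity. We write $f[z,w]=(f(z)-f(w))/(z-w)$ and $\hat L(z)=(\operatorname{Im}z)L(z)$.

We use the optimal local law [BMP, Theorem 1.1 and Remark 1.3]. There are constants $C$ and $\eta_0\in(0,\frac12]$ such that
$$(\mathbb E|\hat L(z)|^q)^{1/q}\le C\sqrt q\qquad(q\ge1,\ |\operatorname{Re}z|\le2,\ 0<|\operatorname{Im}z|\le2\eta_0).\tag{5.1}$$
For $\eta_*\le\eta\le\eta_0$ define
$$Q(z)=p(z)e^{-N(z^2-2)/4},\qquad\Theta_\eta(x)=\exp\Big(-\int_\eta^{\eta_0}\operatorname{Im}L(x+iy)\,dy\Big).$$
Thus $\Theta_\eta(x)$ is a deterministic multiple of $|p(x+i\eta_0)|/|p(x+i\eta)|$. It removes from $Q$ the fluctuations of its modulus on scales between $\eta$ and $\eta_0$.

The following lemma is proved in the Appendix.

**Lemma 5.1.** *Let $x_1,x_2\in[-1,1]$ and let $\xi_a\in\mathbb C$ satisfy $|\xi_a-x_a|\le r/N$.*

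(a) *The function $\psi_N=\mathbb EQ$ satisfies $|\psi_N(\xi_1)|\le C_r$. Uniformly on $[-1,1]$,*
$$\psi_N(x)=2(4-x^2)^{-1/4}\cos(N\vartheta(x)+\vartheta_1(x))+o(1),$$
*where $\vartheta$ and $\vartheta_1$ are fixed smooth functions and $\vartheta'=\frac12\sqrt{4-x^2}$.*

(b) $|\mathbb EQ(\xi_1)Q(\xi_2)|\le C_r(|x_1-x_2|+1/N)^{-\kappa}$.

(c) $\mathbb E|Q(\xi_1)|^\beta\le C_rN^{2\beta}$.

**Proposition 5.2.** *Let $\mathcal G(x)=Q(x)\Theta_{\eta_*}(x)$. Uniformly for $x,x_1,x_2\in[-\frac12,\frac12]$, with $d=|x_1-x_2|$,*
$$\mathbb E\mathcal G(x)=\eta_*^{\kappa/4}\gamma(x)\big(\psi_N(x+w(x)/N)+o(1)\big),\tag{5.2}$$
$$|\mathbb E\mathcal G(x_1)\mathcal G(x_2)|\le C\eta_*^{\kappa/2}(d+\eta_*)^{\kappa/2}(d+1/N)^{-\kappa}.\tag{5.3}$$
*Here $\log\gamma$ and $w$ are real, bounded and Lipschitz, uniformly in $N$.*

*Proof.* We follow the loop equation method of [Jo]. Since the expectations are much smaller than the random variables, we must bound the errors in terms of these same expectations.

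**Step 1: the loop equation.** Put $\mathsf D_z=\sum_i(z-\lambda_i)^{-1}\partial_{\lambda_i}$. For smooth $G$ of polynomial growth, integration by parts in (1.1) gives
$$Ns(z)\,\mathbb E[L(z)G]=\mathbb E\big[(L(z)^2+(1-\kappa)S'(z))G+\kappa\mathsf D_zG\big].\tag{5.4}$$
Direct differentiation gives
$$\mathsf D_zQ(\xi)=\frac{(S(z)-N\xi/2)Q(\xi)-Q'(\xi)}{z-\xi},\qquad\mathsf D_zL(z')=\partial_{z'}S[z,z'],$$
$$\mathsf D_z\log\Theta_\eta(x)=\tfrac12\sum_\pm\big(S[z,x\pm i\eta_0]-S[z,x\pm i\eta]\big).$$

For $r\ge2$, let $\Omega_r$ be the set where $|\operatorname{Re}z|\le1-1/r$ and $\eta/r\le|\operatorname{Im}z|\le(2-1/r)\eta_0$. Constants may depend on $r$. For $z,z'\in\Omega_r$, both $s(z)^{-1}$ and $g'(z)$ are bounded, and
$$|g[z,z']|+|\operatorname{Im}z'|\,|\partial_{z'}g[z,z']|\le C/|\operatorname{Im}z|.$$
Moreover, each of
$$(\operatorname{Im}z)^2L'(z),\qquad\operatorname{Im}z\operatorname{Im}z'\,L[z,z'],\qquad\operatorname{Im}z\,(\operatorname{Im}z')^2\partial_{z'}L[z,z']\tag{5.5}$$
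is an integral of $\hat L$ against a deterministic measure on $\Omega_{r+1}$ of bounded total variation. For the divided difference, use Cauchy's formula when $|z-z'|$ is small compared with the larger imaginary part, and the definition otherwise. For the derivatives, use Cauchy's formula.

**Step 2: a polynomial bound.** Let $G=\Theta_\eta(x)^q$, with $q\geq1$ fixed. Then $\partial_\eta\mathbb EG=q\,\mathbb E[G\operatorname{Im}L(x+i\eta)]$. Step 1 gives
$$|\partial_\eta\mathbb EG|\le\frac C\eta\,\mathbb EG+\frac C{N\eta^2}\,\mathbb E[Z^2G],$$
where $Z\ge1$ is an integral of $1+|\hat L|$ against a bounded measure. By (5.1), $Z$ is sub-Gaussian and $\mathbb EG^4\le e^{C\log^2N}$.

Splitting according to whether $Z^2\le N^\delta$ gives $|\partial_\eta\mathbb EG|\le C\eta^{-1}(\mathbb EG+1)$. Since $G=1$ at $\eta=\eta_0$, we obtain $\mathbb E\Theta_\eta(x)^q\le N^{C_q}$.

Now fix $m\in\{1,2\}$ and $x_1,\dots,x_m\in[-\frac12,\frac12]$. For $u\in\mathbb C^m$ put
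$$G_\eta(u)=\prod_{a\le m}Q(x_a+u_a/N)\,\Theta_\eta(x_a),\qquad\Psi_\eta(u)=\mathbb EG_\eta(u).$$
Let $\mathcal N(k,r)$ be the supremum of $|\mathbb E[G_\eta(u)\prod_j\hat L(z_j)]|$ over $|u|\le r$ and over products of at most $k$ factors with $z_j\in\Omega_r$. Because $m<\beta$, Hölder's inequality, Lemma 5.1(c) and (5.1) give
$$\mathcal N(k,r)\le C_{k,r}N^{C_0},\tag{5.6}$$
where $C_0$ depends only on $\beta$.

**Step 3: removing the factors $\hat L$.** Apply (5.4) to one factor, and write $S=Ng+L$ in every resulting term. By Step 1, the terms coming from $Ng$, $N\xi/2$ and $Q'$ have bounded coefficients and at most $k-1$ factors. Here $Q'/N$ is a derivative in $u$, which we bound by Cauchy's estimate. Every other term has at most $k+1$ factors and a coefficient $O(1/(N\eta))$. Hence, for $k\ge1$,
$$\mathcal N(k,r)\le C\,\mathcal N(k-1,r+1)+CN^{-\delta}\mathcal N(k+1,r+1).$$
Iterate, stopping when $k=0$ or when the second alternative has occurred $\lceil(C_0+2)/\delta\rceil$ times. This takes a bounded number of steps. By (5.6), there is a fixed $r'$ such that
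$$\mathcal N(2,r)\le C\sup_{|u|\le r'}|\Psi_\eta(u)|+CN^{-2}.\tag{5.7}$$

**Step 4: the flow in $\eta$.** Put $z_a=x_a+i\eta$. Then
$$\partial_\eta\Psi_\eta=\frac1{2i}\sum_a\mathbb E\big[(L(z_a)-L(\bar z_a))G_\eta\big].$$
Apply (5.4) once, and replace $x_b+u_b/N$ by $x_b$ in the coefficients. For $|u|\le r$ this gives
$$\partial_\eta\Psi_\eta=\mathsf A\Psi_\eta-\sum_b\mathsf v_b\,\partial_{u_b}\Psi_\eta+O\Big(\frac{\mathcal N(2,r+1)}{N\eta^2}\Big),\tag{5.8}$$
with real coefficients
$$\mathsf v_b=\kappa\sum_a\operatorname{Im}\frac1{s(z_a)(z_a-x_b)},$$
$$\mathsf A=\sum_a\operatorname{Im}\Big\{\frac1{s(z_a)}\Big[(1-\kappa)g'(z_a)+\kappa\sum_b\Big(\frac{g(z_a)-x_b/2}{z_a-x_b}+\frac12\sum_\pm\big(g[z_a,x_b\pm i\eta_0]-g[z_a,x_b\pm i\eta]\big)\Big)\Big]\Big\}.$$

The function $s$ extends analytically across $(-2,2)$ from above and is purely imaginary there. Thus $s(\bar z_b)=-s(z_a)+O(|z_a-\bar z_b|)$. With $d_{ab}=|x_a-x_b|$, it follows that
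$$|\mathsf v_b|\le C\sum_a\Big(1+\frac{d_{ab}}{d_{ab}^2+\eta^2}\Big),$$
$$\mathsf A=\frac\kappa2\sum_{a,b}\operatorname{Im}\Big(\frac1{z_a-\bar z_b}-\frac1{z_a-x_b}\Big)+O(1)=\frac\kappa2\sum_{a,b}\Big(\frac\eta{d_{ab}^2+\eta^2}-\frac{2\eta}{d_{ab}^2+4\eta^2}\Big)+O(1).$$
Consequently $w_\eta=\int_\eta^{\eta_0}\mathsf v$ is bounded, and
$$\Pi_\eta=\exp\Big(-\int_\eta^{\eta_0}\mathsf A\Big)\asymp\prod_{a,b}(d_{ab}+\eta)^{\kappa/4}.$$
In particular, $\Pi_\eta\ge c/N$.

Set $\tilde\Psi_\eta(u)=\Pi_\eta^{-1}\Psi_\eta(u-w_\eta)$, and let $\mathcal U(r)$ be the supremum of $|\tilde\Psi_\eta(u)|$ over $|u|\le r$ and $\eta\in[\eta_*,\eta_0]$. Integrating (5.8) and using (5.7), we find a fixed $r''$ such that
$$\sup_{|u|\le r}|\tilde\Psi_\eta(u)-\Psi_{\eta_0}(u)|\le CN^{-\delta}(\mathcal U(r'')+1).\tag{5.9}$$
By Lemma 5.1, $|\Psi_{\eta_0}|\le C\Gamma$ on bounded sets, where $\Gamma=1$ if $m=1$ and $\Gamma=(d+1/N)^{-\kappa}$ if $m=2$. By (5.6), $\mathcal U(r)\le C_rN^{C_0+1}$. A bounded number of iterations of (5.9) therefore gives $\mathcal U(r)\le C_r\Gamma$. This proves (5.3).

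Substituting this bound into (5.9) with $m=1$ proves (5.2). The regularity of $\gamma$ and $w$ holds because, for $m=1$, both $\mathsf v$ and $\mathsf A-\kappa/(4\eta)$ are smooth functions of $(x_1,\eta)$ up to $\eta=0$. ∎

### 5.2. Detecting the Shift

*Proof of Theorem 1.3.* Let $\mathcal G^+$ and $\mathcal G^-$ be the functions $\mathcal G$ of the two blocks, and put
$$T=\int_{-1/4}^{1/4}\mathcal G^+(x)\,\mathcal G^-(x)\,dx.$$
With $P(z)=\prod_{i\le2N}(z-x_i)$, the integrand equals
$$P(x)\,\frac{|P(x+i\eta_0)|}{|P(x+i\eta_*)|}\,e^{2N\chi(x)},\qquad\chi(x)=\frac{2-x^2}4+\int_{\eta_*}^{\eta_0}\operatorname{Im}g(x+iy)\,dy.$$
So $T$ is a function of the spectrum alone.

The derivative $\chi''$ is bounded uniformly in $N$. Shifting the blocks by $\pm t/N$ therefore changes the integrand to $\mathcal G^+(x-t/N)\,\mathcal G^-(x+t/N)$, times a deterministic factor $1+O(1/N)$. Write $\mathbb E_t$ for expectation after the shift.

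Use the independence of the blocks, (5.2) and Lemma 5.1(a). The term with phase $2N\vartheta$ integrates to $o(1)$, since its amplitude is uniformly Lipschitz. We obtain
$$\eta_*^{-\kappa/2}\,\mathbb E_tT=\int_{-1/4}^{1/4}\frac{2\gamma(x)^2}{\sqrt{4-x^2}}\cos\big(t\sqrt{4-x^2}\big)\,dx+o(1).$$
Hence, for $t\ne0$, there is $c_t>0$ such that $\mathbb E_0T-\mathbb E_tT\ge c_t\eta_*^{\kappa/2}$ for large $N$.

By (5.3),
$$\eta_*^{-\kappa}\,\mathbb E_tT^2\le C\int_0^1(r+\eta_*)^\kappa(r+1/N)^{-2\kappa}dr\le C\Big(\eta_*^{1+\kappa}N^{2\kappa}+\int_0^1r^{-\kappa}dr\Big).$$
The right side is bounded, because $\eta_*^{1+\kappa}N^{2\kappa}=1$ and $\kappa<1$. The Cauchy–Schwarz inequality gives
$$(\mathbb E_0T-\mathbb E_tT)^2\le2\,d_N(t)\,(\mathbb E_0T^2+\mathbb E_tT^2).$$
Thus $\liminf d_N(t)>0$. The last assertion of the theorem follows from Lemma 2.2(b). ∎

## 6. Future Work

Our proofs of Theorem 1.2 use exact formulas at $\beta=1$ and $\beta=2$. The other values below $2$ remain open.

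**Conjecture 6.1.** *Theorem 1.2 holds for every $\beta\in(0,2]$.*

For $\beta>2$ we have shown that some information survives, but not how much. It would be interesting to decide whether the spectrum determines $|\operatorname{Tr}B|$ asymptotically for large $\beta$.

We have also treated only a single disco of two Gaussian blocks. For a palindromic Toeplitz block, or for the iterated discos of [B1], the two halves of the spectrum are dependent and (1.2) is not available.

## 7. Appendix: Proof of Lemma 5.1

Let $H_k$ be the monic Hermite polynomials for the weight $e^{-Nx^2/2}$, and put
$$\psi_k(x)=\big(N!\,N^{k-N}/k!\big)^{1/2}H_k(x)\,e^{-N(x^2-2)/4}.$$
These functions are orthogonal, with a common squared norm tending to $2\pi$.

The Plancherel–Rotach asymptotics [Sz] give the expansion of $\psi_N$ stated in (a). They also give $|\psi_k(\xi)|\le C_r$ for $N/3\le k\le N+1$ and $\xi$ within $r/N$ of $[-1,1]$. The Christoffel–Darboux formula and Cauchy's estimate then give
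$$\sum_{k\le N}|\psi_k(\xi)|^2\le C_rN.\tag{7.1}$$

**Exact moments.** In the tridiagonal model [DE], scaled by $\sqrt N$, the characteristic polynomials satisfy
$$p_{n+1}=(x-a_n)p_n-b_n^2p_{n-1}.$$
The coefficients are independent, with $\mathbb Ea_n=0$, $\mathbb Ea_n^2=\kappa$, $\mathbb Eb_n^2=n$ and $\mathbb Eb_n^4=n(n+\kappa)$. Taking expectations gives the Hermite recurrence. So $\mathbb EQ=\psi_N$, which completes (a).

For second moments we use a generating function, as in [GöK]. Put
$$\mathcal A=\sum_{n\ge0}\mathbb E[p_n(x)p_n(y)]\frac{t^n}{n!},\qquad\mathcal B_1=\sum_{n\ge1}\mathbb E[p_n(x)p_{n-1}(y)]\frac{t^n}{(n-1)!},$$
and define $\mathcal B_2$ by exchanging $x$ and $y$ in $\mathcal B_1$. The recurrence gives $\mathcal B_1=t(x\mathcal A-\mathcal B_2)$, $\mathcal B_2=t(y\mathcal A-\mathcal B_1)$ and
$$(1-t^2)\partial_t\mathcal A=\big(xy+t+\kappa(1+t)\big)\mathcal A-x\mathcal B_1-y\mathcal B_2.$$
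Hence $\mathcal A=(1-t)^{-\kappa}\mathcal A|_{\kappa=0}$. At $\kappa=0$ the polynomials are deterministic. Writing $(1-t)^{-\kappa}=\sum c_nt^n$ and rescaling, we get
$$\mathbb EQ(\xi_1)Q(\xi_2)=\sum_{k=0}^Nc_{N-k}\psi_k(\xi_1)\psi_k(\xi_2)=\sum_{n\ge0}(c_n-c_{n+1})\mathcal K_n,$$
where $\mathcal K_n=\sum_{k=\max(0,N-n)}^N\psi_k(\xi_1)\psi_k(\xi_2)$.

**Proof of (b).** We have $0\le c_n-c_{n+1}\le C(n+1)^{\kappa-2}$. Put $J=(|x_1-x_2|+1/N)^{-1}$. For $n\le N/2$, the termwise bound and the Christoffel–Darboux formula give $|\mathcal K_n|\le C_r\min(n+1,J)$. The same formula and (7.1) give
$$\sum_{N/2<n\le N}|\mathcal K_n|\le C_rNJ,\qquad|\mathcal K_n|\le C_rJ\quad(n\ge N).$$
Summing, the total is at most $C_r(J^\kappa+N^{\kappa-1}J)\le C_rJ^\kappa$.

**Proof of (c).** Let $Z_n$ be the normalizing constant for $n$ particles with the weight $e^{-\beta N\lambda^2/4}$. Mehta's integral [AGZ] and Stirling's formula give
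$$\mathbb E\int_{\mathbb R}|Q(x)|^\beta dx=e^{\beta N/2}Z_{N+1}/Z_N=O(N^{\beta/2}).$$
The function $Q$ lies in the span of $\psi_0,\dots,\psi_N$. These are uniformly bounded in $L^{\beta/(\beta-1)}(\mathbb R)$, because $\int(1+x^2)\psi_k^2=O(1)$. So each coefficient of $Q$ is $O(\|Q\|_{L^\beta})$. By (7.1), $|Q(\xi_1)|\le C_rN\|Q\|_{L^\beta}$, and (c) follows. ∎
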